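# How Many Loss Functions Does a Vote Need? Minimax Efficiency of Variable Selection with Composite Quantile Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** In variable selection by voting, $K$ penalized regressions with different loss functions are fitted, and a predictor is kept if enough of them select it. We determine how large $K$ must be. The losses are weighted composite quantile losses, fixed in advance together with their tuning parameters. The unknown error density is log-concave, with exponential tails beyond the quantile levels whose log-odds are $\pm T/2$. Relative to knowing this density, the best worst-case efficiency of a vote has exact order
$$\min\{K^{4/5}/T,\ K^{2/5}/T^{3/5},\ 1\}.$$
Thus a number of voters of order $T^{3/2}$ is necessary and sufficient for constant efficiency. We also find the exact order for the best of $K$ losses, where constant efficiency needs $K$ exponential in $T$, and for unrestricted combinations, where it needs $K$ of order $T$. These efficiencies give the exact selection thresholds in very sparse models with bounded, nearly orthogonal fixed designs, under growth conditions that allow $T$ of order $\log n$. In high dimension, lightly penalized voters are fitted on groups of predictors.

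*Key words and phrases:* Composite quantile regression; Maximin efficiency; Model selection consistency; Voting.

## 1. Introduction

The loss function that is best for penalized regression depends on the error distribution, which is rarely known. Dai, Müller and Carroll (henceforth DMC) therefore proposed to fit $K$ penalized regressions with different convex losses, and to keep the predictors that receive at least $\alpha$ votes. They prove that the vote is consistent when at least $\max(\alpha,K-\alpha+1)$ voters are. Their implementation takes a majority of nine quantile regressions.

The purpose of such a vote is protection against an unknown error distribution. This raises three questions that consistency does not answer. How much protection can $K$ losses give? How should they be chosen and tuned? Can a vote achieve what none of its members can?

Earlier work treats either one loss or a loss estimated from the data. Gastwirth (1966) and Birnbaum and Laska (1967) seek a single rank score that maximizes the minimum efficiency over a family of distributions. Zou and Yuan (2008) bound the efficiency of composite quantile regression relative to least squares. Bradic et al. (2011) and Zhao and Xiao (2014) estimate weights for a list of losses, and Feng et al. (2024) estimate the best convex loss. Kao et al. (2024) and Compton and Schramm (2026) choose the exponent of a power loss, while Wang and Gao (2026) estimate location from quantiles at many scales. To our knowledge, none of this work determines how many losses are needed.

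We answer the three questions for weighted composite quantile losses. This class contains the voters implemented by DMC, and Proposition 1 shows that it contains every convex, permutation and location invariant criterion with a distribution-free gradient. The errors are log-concave, with a shape that is unrestricted between the quantile levels with log-odds $\pm T/2$. A sample of size $n$ reaches into the tails as far as $T\approx2\log n$, so $T$ of order $\log n$ is the natural scale. The orders in the following table are exact.

| Use of the $K$ losses | Best worst-case efficiency for $K\le T$ | $K$ needed for constant efficiency |
|---|---|---|
| Half of the voters succeed individually | $1/T$ | no $K$ suffices |
| An oracle picks the best loss | $K^{1/2}/T$ | exponential in $T$ |
| Vote with tuning fixed in advance | $K^{4/5}/T$ | $T^{3/2}$ |
| Unrestricted combination | $K/T$ | $T$ |

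The third row is our main result. When $T$ is of order $\log n$, a list that always contains an efficient loss must have a power of $n$ entries. A vote needs only about $(\log n)^{3/2}$, and it estimates nothing about the errors. This gain requires voters that are individually inconsistent.

Section 2 defines the efficiency of a vote, identifies it with a selection threshold, and states the minimax results. Section 3 constructs an optimal vote. Section 4 gives a numerical illustration, and Section 5 concludes. Assumptions and proofs are in the Supplementary Material, which follows the text.

## 2. Variable selection with a fixed collection of losses

We write $c$ and $C$ for positive constants, and $a\asymp b$ if $a/b$ lies between two absolute positive constants. The Euclidean and $L^2(0,1)$ norms are both denoted by $\|\cdot\|$. The check function is $\rho_\tau(x)=x\{\tau-I(x<0)\}$.

Consider the model
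$$Y_i=\vartheta_0+X_i^{\mathrm T}\vartheta+\varepsilon_i\qquad(i=1,\dots,n),$$
with a deterministic $n\times p$ design $X$. The support $\mathcal Q$ of $\vartheta$ has size $q\ge1$. The errors are independent, with distribution function $F$, positive density $f$ and finite Fisher information $\mathcal I_f$. The normalized score
$$\varphi_f(u)=-\mathcal I_f^{-1/2}(f'/f)\{F^{-1}(u)\}$$
is a unit vector in $L^2(0,1)$ with mean zero.

We index quantile levels by their log-odds $t$, so that $\tau=\tau(t)=1/(1+e^{-t})$. The standardized score of the check function is
$$\chi_t(u)=\frac{\tau-I(u\le\tau)}{\{\tau(1-\tau)\}^{1/2}}.$$
Direct calculation gives
$$\langle\chi_s,\chi_t\rangle=e^{-|s-t|/2},\qquad \langle\chi_t,\varphi_f\rangle=\frac{f\{F^{-1}(\tau)\}}{\{\mathcal I_f\,\tau(1-\tau)\}^{1/2}}. \tag{2.1}$$

For $T\ge2$, let $\mathcal F_T$ be the class of log-concave densities for which $\log f$ is affine below the $\tau(-T/2)$ quantile and above the $\tau(T/2)$ quantile. Their normalized scores are exactly the unit vectors of the cone
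$$\mathcal C_T=\Big\{\int\chi_t\,\mu(dt):\ \mu\text{ a finite measure on }[-T/2,T/2]\Big\}.$$
Indeed, this cone consists of the nondecreasing mean-zero functions that are constant on both tails. A unit vector $\varphi$ in it is the score of the distribution with $(F^{-1})'(u)=1/\int_u^1\varphi$.

### 2.1 The efficiency of a vote

A finite measure $\mu$ on $\mathbb R$ defines a weighted composite quantile loss of the residual vector $r$,
$$D_\mu(r)=\int\{\tau(1-\tau)\}^{-1/2}\min_{c\in\mathbb R}\sum_{i=1}^n\rho_\tau(r_i-c)\,\mu(dt).$$
These are the rank dispersions of Jaeckel (1972). Their gradients at the true parameter depend only on ranks, so their penalties can be set without knowing $f$; see Belloni and Chernozhukov (2011) for the check function. This property characterizes the class.

**Proposition 1.** *Let $D:\mathbb R^n\to\mathbb R$ be convex and invariant under permutations and under adding a constant to all coordinates. Suppose that $\nabla D(\varepsilon)$ has the same law for all absolutely continuous error distributions. Then $D=D(0)+D_\mu$ for some finite measure $\mu$.*

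A vote consists of measures $\mu_1,\dots,\mu_K$ and a quorum $\alpha\in\{1,\dots,K\}$. Voter $k$ computes
$$\widehat\vartheta_k\in\arg\min_\theta\big\{D_{\mu_k}(Y-X\theta)+(2n\log p)^{1/2}\|\theta\|_1\big\}, \tag{2.2}$$
and the selected set is
$$\widehat{\mathcal Q}=\Big\{j:\ \sum_{k=1}^KI(\widehat\vartheta_{kj}\ne0)\ge\alpha\Big\}.$$
Each voter's tuning parameter is absorbed in the total mass of $\mu_k$. For point masses, (2.2) is the penalized quantile regression of DMC with unit penalty weights. When $p$ is large, lightly penalized voters solve (2.2) separately on groups of predictors, as specified in Assumption 3.

Voter $k$ has score $v_k=\int\chi_t\,\mu_k(dt)$. For $z\in L^2(0,1)$ put
$$N(z)=\text{the $\alpha$th largest of }|\langle v_1,z\rangle|,\dots,|\langle v_K,z\rangle|,\qquad N^*=\max_{\|z\|=1}N(z).$$
Write $\vartheta_j=b_j\{2\log p/(n\mathcal I_f)\}^{1/2}$ and $b_{\min}=\min_{j\in\mathcal Q}|b_j|$.

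**Theorem 1.** *Suppose that Assumptions 1–3 in Section S1 hold: the design is bounded and nearly orthogonal, the model is very sparse, and the errors and voters satisfy the growth conditions given there.*

*(a) If $\limsup N^*<1$ and $\liminf b_{\min}N(\varphi_f)>1$, then $\mathrm{pr}(\widehat{\mathcal Q}=\mathcal Q)\to1$.*

*(b) If $\liminf N^*>1$ or $\limsup b_{\min}N(\varphi_f)<1$, then $\mathrm{pr}(\widehat{\mathcal Q}=\mathcal Q)\to0$.*

*(c) Let $f\in\mathcal F_T$ and fix $0<b_0<1$. Even if $f$ is known, no selector is consistent uniformly over the vectors with $q$ nonzero entries satisfying $|b_j|=b_0$.*

**Remark 1.** Multiplying all tuning parameters by a common factor brings $N^*$ just below one. This factor does not depend on $f$. The vote then has the exact selection threshold
$$\min_{j\in\mathcal Q}\vartheta_j^2=\frac{2\log p}{n\,\mathcal I_f\,\mathrm{eff}(f)},\qquad\text{where}\quad \mathrm{eff}(f)=\{N(\varphi_f)/N^*\}^2. \tag{2.3}$$
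By part (c), $\mathrm{eff}(f)$ is the efficiency relative to the best selector that knows $f$. For $K=1$ it is the Pitman efficiency $\langle v_1,\varphi_f\rangle^2/\|v_1\|^2$. We set $0/0=0$.

The remaining results concern the quantity $\mathrm{eff}(f)$ and hold without Assumptions 1–3. Define
$$E_{\rm vote}(K,T)=\sup_{\mu_1,\dots,\mu_K,\ \alpha}\ \inf_{f\in\mathcal F_T}\mathrm{eff}(f).$$

### 2.2 Limitations of individually consistent voters

**Proposition 2.** *(a) $E_{\rm vote}(1,T)=4/(T+4)$.*

*(b) For any $K$ losses $D_{\mu_k}$, there is an asymmetric Laplace density in $\mathcal F_T$ at which fewer than $K/2$ of them have individual efficiency above $8/T$.*

**Remark 2.** The sufficient condition of DMC asks at least half of the voters to be consistent. By Proposition 2, that condition cannot certify a worst-case efficiency above $8/T$, however large $K$ is. For large $T$ this is only about twice what one well-chosen loss gives. Part (a) is a calculation in the tradition of Gastwirth (1966); see Zucker and Lakatos (1990) for a related one in survival analysis.

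One could ask only that some loss on the list be efficient. This leads to
$$E_{\rm best}(K,T)=\sup_{\mu_1,\dots,\mu_K}\ \inf_{f\in\mathcal F_T}\ \max_k\frac{\langle v_k,\varphi_f\rangle^2}{\|v_k\|^2}.$$
It is also the optimal efficiency of a vote with quorum one, for which $N^*=\max_k\|v_k\|$.

**Theorem 2.** *For all $T\ge2$,*
$$E_{\rm best}(K,T)\asymp
\begin{cases}
K^{1/2}/T, & 1\le K\le T,\\[4pt]
\left\{\dfrac{\log K}{T\log(eT/\log K)}\right\}^{1/2}, & T\le K\le e^T,\\[8pt]
1, & K\ge e^T.
\end{cases}$$

**Remark 3.** From $K=T$ up to any fixed power of $T$, the efficiency stays of order $T^{-1/2}$. Constant efficiency requires $\log K\ge cT$.

### 2.3 The optimal vote

**Theorem 3.** *For all $K\ge1$ and $T\ge2$,*
$$E_{\rm vote}(K,T)\asymp\min\left\{\frac{K^{4/5}}{T},\ \frac{K^{2/5}}{T^{3/5}},\ 1\right\}.$$
*This order is attained by losses built from $\lfloor T\rfloor+1$ quantile levels that are equally spaced in log-odds.*

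**Remark 4.** The exponent $3/2$ arises from two competing demands. The information in $f$ may be spread over a small positive fraction of the $T$ quantile scales, and detecting all such patterns requires a quorum of order $T$. The information may also sit at one scale, which must then gather that quorum alone. A voter who responds to many more than $T^{1/2}$ single scales also responds to faint noise spread over all scales, and so contributes no evidence. Serving all $T$ scales therefore takes about $T\cdot T/T^{1/2}$ voters.

**Remark 5.** Suppose that $K$ is polynomial in $T$, that $N^*=1$, and that the worst-case efficiency is bounded away from zero. Since $N(\varphi)\le\max_k\langle v_k,\varphi\rangle$, Theorem 2 gives $\max_k\|v_k\|\ge cT^{1/4}$. By Theorem 1, a voter with $\|v_k\|$ bounded above one is inconsistent on its own. Thus an efficient vote of this size must contain voters that overselect.

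### 2.4 Unrestricted combinations

Let $P$ be the projection onto the span of $v_1,\dots,v_K$. The best linear combination of the scores has Pitman efficiency $\|P\varphi_f\|^2$. Since $N(\varphi_f)\le N^*\|P\varphi_f\|$, this also bounds every vote whose tuning parameters and quorum depend on $f$. Define
$$E_{\rm comb}(K,T)=\sup_{\mu_1,\dots,\mu_K}\ \inf_{f\in\mathcal F_T}\|P\varphi_f\|^2.$$

**Proposition 3.** *We have $E_{\rm comb}(K,T)\asymp\min(K/T,1)$. For $K\ge2$,*
$$\tfrac12\tanh\frac{T}{8K}\ \le\ 1-E_{\rm comb}(K,T)\ \le\ \tanh\frac{T}{4(K-1)}.$$
*The right-hand bound is achieved by $K$ check functions equally spaced in log-odds on $[-T/2,T/2]$.*

## 3. Implementation

Let $m=\lfloor T\rfloor+1$ and $t_j=-T/2+j-1$ for $j=1,\dots,m$. We describe a voter by a vector $a\in[0,\infty)^m$, whose $j$th entry is the mass placed at $t_j$.

Choose an integer quorum $\alpha$ with $m^{3/5}\le\alpha\le m$. Put $R=(m/\alpha)^{1/4}$ and $L=\lceil6\alpha^{5/4}m^{1/4}\rceil$. The voters form three committees.

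1. The first has $\alpha$ voters, each equal to $m^{-1/2}(1,\dots,1)$.
2. The second has $m$ voters. Its $j$th member is $\alpha^{1/2}$ times the $j$th unit vector.
3. The third has $L$ voters, which start as zero vectors. For each $j\le m$ and $i\le3\alpha$, assign a *ticket* $(j,i)$ to one of them, independently and uniformly at random. The ticket adds $\alpha^{1/2}/(Ri^{1/2})$ to that voter's $j$th entry.

Finally, rescale all voters by the common factor in Remark 1.

The committees respond to information spread over many, intermediate and few scales, respectively. There are at most $9\alpha^{5/4}m^{1/4}$ voters. We prove that the worst-case efficiency is at least $c(\alpha/m)^{1/2}$, with probability tending to one over the ticket assignment as $m\to\infty$. Smaller votes are obtained by merging levels into blocks, as in Lemma 1(b).

The weights $i^{-1/2}$ are related to precision sampling (Andoni et al., 2011), and the random assignment follows the usual construction of expander graphs.

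**Remark 6.** The construction also has a guarantee for densities that are not log-concave, such as the Cauchy density. By (2.1), the vector $y=(\langle\chi_{t_j},\varphi_f\rangle)_{j\le m}$ is always nonnegative. Lemma 3 and the proof of Lemma 1(a) therefore give $\mathrm{eff}(f)\ge c(\alpha/m)^{1/2}\|y\|^2$. By (S.2), the best linear combination of the $m$ check functions has efficiency at most $5\|y\|^2$. With $\alpha=m$, the vote is thus within a constant factor of that combination for every such $f$.

## 4. A numerical illustration

The following values are calculated from the formulas above. Take the quantile range $[0.01,0.99]$, so that $T=2\log99\approx9.19$. Consider the asymmetric Laplace density with its kink at the $0.01$ quantile.

For a majority of the nine deciles with $\|v_k\|=1$, we have $N(\varphi_f)^2=1/99$. Proposition 2(a), applied to the levels from $0.3$ to $0.7$, gives $(N^*)^2\ge0.70$. The efficiency is therefore below $0.015$. Even the best linear combination of the deciles has efficiency only $1/11$ at this density.

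In comparison, the single loss in Proposition 2(a) guarantees $0.30$ over all of $\mathcal F_T$. Nine levels equally spaced in log-odds guarantee $0.72$ when optimally combined.

## 5. Concluding remarks

For composite quantile losses and errors in $\mathcal F_T$, voting reduces the number of losses needed for constant efficiency from exponential in $T$ to order $T^{3/2}$. No vote with tuning fixed in advance needs fewer. The saving comes from accumulating weak evidence from lightly penalized voters.

The constants in our construction are not optimized. The impossibility results do not cover losses estimated from the data, or losses such as the quadratic and Huber losses whose rank scores change with $f$. Theorem 1 leaves open correlated designs, and joint fits of lightly penalized voters when $p$ is large. We also do not know whether a vote of size polynomial in $T$ can have worst-case efficiency tending to one.

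## Supplementary Material

### S1. Assumptions for Theorem 1

All quantities may depend on $n$. Put $M=n^{1/100}$ and $\Lambda=(\log p)^{1/4}$.

**Assumption 1.** The columns of $X$ are centered and its entries are bounded by a constant. Every entry of $X^{\mathrm T}X/n-I_p$ is at most $n^{-1/4}$ in absolute value.

**Assumption 2.** We have $p\to\infty$ and $\log q\le\Lambda$. Each of $\log p$, $q$, $e^T$ and $\max_j|b_j|$ is at most $M$. The density is absolutely continuous, with $\sup|\varphi_f|\le M$ and $\langle\chi_t,\varphi_f\rangle\ge1/M$ for $|t|\le T/2$.

**Assumption 3.** The measures $\mu_k$ have total mass $|\mu_k|\le\Lambda$. They are supported on a common set of at most $\Lambda$ points of $[-T/2,T/2]$, whose quantile levels are at least $1/M$ apart. Each voter solves (2.2) separately on each group of a fixed partition of the predictors into groups of size at most $M$. For a fixed $\eta>0$, a voter with $\|v_k\|\le1-\eta$ may instead use all predictors at once.

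There is no restriction on $K$, and no grouping is needed if $p\le M$. If $e^T\le M$ and $n$ is large, the conditions on the density hold throughout $\mathcal F_T$ and for the Cauchy density. After rescaling, the votes constructed for Theorems 2 and 3 have masses polynomial in $T$. They therefore meet the conditions on the measures once $\log p$ exceeds a fixed power of $T$. In particular, $T=(\log n)/100$ is allowed.

### S2. Results used in the proofs

**Bernoulli sums** (Kearns and Saul, 1998; Berend and Kontorovich, 2013). Let $\xi$ have independent Bernoulli$(\delta)$ entries, with $\delta<1/2$. For a nonzero vector $a\ge0$ and $y>0$,
$$\mathrm{pr}\big(\langle a,\xi\rangle\ge\delta\|a\|_1+y\big)\le\{\delta/(1-\delta)\}^{y^2/\|a\|^2}. \tag{S.1}$$

**Column selection** (Lunin, 1989). If $K\le m$, every $K\times m$ matrix of operator norm at most one has a submatrix of $K$ columns with operator norm at most $C(K/m)^{1/2}$.

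**Gaussian approximation** (Chernozhukov et al., 2017, Proposition 2.1). Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^p$ with entries bounded by $B_n\ge1$. Suppose that the coordinates of $n^{-1/2}\sum_i\xi_i$ have variances in $[1/2,2]$, and that $B_n^2\log^7(pn)=o(n)$. Then the Kolmogorov distance between the largest coordinate of this sum and the largest coordinate of a centered Gaussian vector with the same covariance tends to zero.

We also use the spectral bounds for a first-order autoregression: for $d>0$,
$$\text{the eigenvalues of }\big(e^{-d|i-j|/2}\big)_{i,j}\text{ lie in }[\tanh(d/4),\ \coth(d/4)]. \tag{S.2}$$
For $d=1$ this interval is contained in $[1/5,5]$.

### S3. Proof of Proposition 1

The sorted gradient of $D$ is defined almost everywhere and is a symmetric function of $r$. The arctangent of each of its coordinates has the same expectation under all absolutely continuous error laws. The order statistics are complete for this family (Lehmann and Romano, 2005, Section 4.3). Hence the sorted gradient equals a constant vector $g_1\le\dots\le g_n$ almost everywhere.

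Convexity and symmetry give $(r_i-r_l)(\partial_iD-\partial_lD)\ge0$. Since $D$ is locally Lipschitz, it follows that $D(r)=D(0)+\sum_ig_ir_{(i)}$. Location invariance gives $\sum_ig_i=0$. Finally,
$$\min_c\sum_i\rho_{l/n}(r_i-c)=\sum_i\{l/n-I(i\le l)\}r_{(i)}.$$
Thus $D-D(0)$ is the sum of these losses over $l<n$, with weights $g_{l+1}-g_l\ge0$. ∎

### S4. Proof of Theorem 1

By scale equivariance we take $\mathcal I_f=1$. Write $\varphi=\varphi_f$, $U_i=F(\varepsilon_i)$, $h=f\circ F^{-1}$ and $\nu=(2\log p)^{1/2}$. Then $h\le1/2$ by (2.1), and $h$ is $M$-Lipschitz because $h'=-\varphi$.

Let $V$ be the span of the functions $\chi_t$ used by the voters. It has dimension at most $\Lambda$, and its unit vectors are bounded by $CM^{1/2}$. Define $Z_j\in V$ by
$$\langle g,Z_j\rangle=\frac1{\nu n^{1/2}}\sum_iX_{ij}\,g(U_i)\qquad(g\in V).$$
The bounds in Steps 1–3 hold with probability tending to one.

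*Step 1: the noise.* For a unit vector $g\in V$ and $0\le y\le2\nu$, Bernstein's inequality gives
$$\mathrm{pr}\big(\nu\langle g,Z_j\rangle\ge y\big)\le\exp\{-(1-n^{-1/5})y^2/2\}.$$
Take a union bound over $j$ and a $(1/\log p)$-net of the unit sphere of $V$, which has at most $(3\log p)^\Lambda$ points. This yields
$$\max_j\|Z_j\|^2\le1+o(\Lambda^{-2}),\qquad\max_{j\in\mathcal Q}\|Z_j\|^2=o(\Lambda^{-2}).$$

Let $z^*\in V$ be a unit vector with $N(z^*)=N^*$. The variables $\nu\langle z^*,Z_j\rangle$ have covariance matrix $X^{\mathrm T}X/n$. Apply the Gaussian approximation, and then Slepian's inequality with common correlation $2n^{-1/4}$. Their maximum over $j\notin\mathcal Q$ is then at least $\nu-o(1)$.

Since $\nu\asymp\Lambda^2$, some $j\notin\mathcal Q$ has $\langle z^*,Z_j\rangle\ge1-o(\Lambda^{-2})$, and therefore $\|Z_j-z^*\|=o(\Lambda^{-1})$. The function $N$ is homogeneous and $\Lambda$-Lipschitz. Consequently
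$$\max_{j\notin\mathcal Q}N(Z_j)=N^*+o(1),\qquad\max_{j\in\mathcal Q}\big|N(b_j\varphi+Z_j)-|b_j|N(\varphi)\big|=o(1). \tag{S.3}$$

*Step 2: the subgradient.* Let $\theta=\nu\beta/n^{1/2}$, where $\beta$ has at most $M$ nonzero entries and $\|\beta\|\le M^3$. Put $d_i=X_i^{\mathrm T}(\theta-\vartheta)$, so that $|d_i|\le CM^4n^{-1/2}$.

At a level $\tau$, any subgradient of the minimized check loss with respect to the residuals has entries $\tau-w_i$, where
$$I(\varepsilon_i<c+d_i)\le w_i\le I(\varepsilon_i\le c+d_i)$$
and $c$ is a sample $\tau$-quantile of the $\varepsilon_i-d_i$. Put $u=F(c)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $|u-\tau|\le CM^4n^{-1/2}$. Since $h$ is $M$-Lipschitz,
$$|F(c+d_i)-\pi_i|\le\zeta,\qquad\pi_i=u+X_i^{\mathrm T}\Delta,\qquad\Delta=h(\tau)(\theta-\vartheta),$$
with $\zeta=CM^9/n$.

Round $u$ and the nonzero entries of $\Delta$ to multiples of $n^{-2}$. This moves each $\pi_i$ by at most $\zeta$, and leaves $\exp\{O(M^2)\}$ choices of $(j,\tau,u,\Delta)$. For each choice, the sum
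$$\sum_iX_{ij}\{I(U_i\le\pi_i)-I(U_i\le\tau)\}$$
has variance $O(M^4n^{1/2})$. Its mean is $(X^{\mathrm T}X\Delta)_j$, because the columns are centered. The number of $i$ with $|U_i-\pi_i|\le2\zeta$ has mean $O(M^9)$. Applying Bernstein's inequality to both quantities and taking a union bound gives, uniformly,
$$\sum_iX_{ij}\{w_i-I(U_i\le\tau)\}=(X^{\mathrm T}X\Delta)_j+O(M^3n^{1/4}).$$

Now integrate over $\mu_k$, using Assumption 1, (2.1) and $\{\tau(1-\tau)\}^{-1/2}\le2M^{1/4}$. Every subgradient of $\beta\mapsto\nu^{-2}D_{\mu_k}(Y-X\theta)$ has $j$th coordinate
$$\kappa_k(\beta_j-b_j)-\langle v_k,Z_j\rangle+O(|\mu_k|n^{-1/5}),\qquad\kappa_k=\langle v_k,\varphi\rangle\ge|\mu_k|/M. \tag{S.4}$$

*Step 3: the ballots.* In these units the penalty is $\|\beta\|_1$. A voter with $\mu_k=0$ selects nothing, so suppose $\mu_k\ne0$.

Let $\beta$ be supported on one group, with $\|\beta\|=M^3$. By (S.4), the inner product of $\beta/\|\beta\|$ with any subgradient of the objective is at least
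$$\kappa_k(M^3-M^{3/2})-3M^{1/2}|\mu_k|>0.$$
By convexity, every minimizer therefore lies in the ball $\|\beta\|\le M^3$. Its optimality condition is
$$\langle v_k,b_j\varphi+Z_j\rangle\in\kappa_k\beta_j+\partial|\beta_j|+o(1).$$
Thus voter $k$ selects $j$ if the left side exceeds $1+o(1)$ in absolute value, and does not if that absolute value is below $1-o(1)$. This holds uniformly in $j$ and $k$.

If $\|v_k\|\le1-\eta$ and all predictors are used, first minimize over vectors supported on $\mathcal Q$. By (S.4), the optimality conditions outside $\mathcal Q$ hold strictly. Every global minimizer is then supported on $\mathcal Q$, and the same description of the ballots applies.

Combining this description with (S.3) proves (a) and (b).

*Step 4: part (c).* The function $\psi=-f'/f$ is nondecreasing and bounded by $M$, and $\int f\,d\psi=1$. Hence
$$E\psi(\varepsilon_1+s)=\int\{F(y)-F(y-s)\}\,d\psi(y)=s+O(M^2s^2).$$
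Integrating over $s$, the Kullback–Leibler divergence of $f(\cdot-d)$ from $f$ is $d^2/2+O(M^2|d|^3)$.

Reveal $q-1$ of the coefficients, and place the last one uniformly among the remaining positions. Each resulting law has divergence $\{b_0^2+o(1)\}\log p$ from the law without that coefficient. Fano's inequality bounds the probability of correct selection by $b_0^2+o(1)<1$. ∎

### S5. Proof of Proposition 2

(a) Let $\mu$ be one half of Lebesgue measure on $[-T/2,T/2]$, plus a unit mass at each endpoint. Its mass is $2+T/2$. By (2.1), its score $v$ satisfies $\langle v,\chi_t\rangle=2$ on this interval, and so $\|v\|^2=T+4$.

A unit vector in $\mathcal C_T$ has a representing measure of mass at least one. The efficiency of $v$ is therefore at least $4/(T+4)$. Conversely, averaging over $\mu$ shows that any unit score $g$ satisfies
$$\min_{|t|\le T/2}\langle g,\chi_t\rangle\le\frac{\|v\|}{2+T/2}=\frac2{(T+4)^{1/2}}.$$

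(b) The kernel $e^{-|s-t|/2}$ has integral $4$, so the associated operator on $L^2(\mathbb R)$ has norm at most $4$. By duality,
$$\int\langle g,\chi_t\rangle^2dt\le4\|g\|^2. \tag{S.5}$$
Hence some $t\in[-T/2,T/2]$ satisfies $\sum_k\langle v_k,\chi_t\rangle^2/\|v_k\|^2\le4K/T$. Fewer than $K/2$ of the terms can exceed $8/T$, and $\chi_t$ is the score of an asymmetric Laplace density. ∎

### S6. Reduction to the positive orthant

For vectors $a_1,\dots,a_K$ and $x$ in $[0,\infty)^m$, let $N_0(x)$ be the $\alpha$th largest of the numbers $\langle a_k,x\rangle$. Define the efficiency of this system as
$$(\min N_0/\max N_0)^2,$$
with both extrema taken over nonnegative unit vectors. Let $\mathcal E_{\rm vote}(K,m)$ be its supremum over all systems, and let $\mathcal E_{\rm best}(K,m)$ be its supremum over systems with $\alpha=1$.

Both quantities are nondecreasing in $K$, since zero vectors may be added. Both are at least $1/m$, as the voter $(1,\dots,1)$ shows.

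**Lemma 1.** *The following hold with either subscript.*

*(a) $E(K,T)\asymp\mathcal E(K,\lfloor T\rfloor+1)$.*

*(b) If $m'\le m$, then $\mathcal E(K,m)\ge\mathcal E(K,m')/\lceil m/m'\rceil$.*

*(c) If $K\le m$, then $\mathcal E(K,m)\asymp(K/m)\,\mathcal E(K,K)$.*

*Proof.* Each construction below preserves the quorum.

(a) Use the grid $t_1,\dots,t_m$ of Section 3. Given vectors $a_k$, put $v_k=\sum_ja_{kj}\chi_{t_j}$. For a unit vector $z$, the numbers $y_j=|\langle\chi_{t_j},z\rangle|$ satisfy $\|y\|^2\le5$ by (S.2). Also $|\langle v_k,z\rangle|\le\langle a_k,y\rangle$. Hence $N^*\le5^{1/2}\max N_0$.

For a unit vector $\varphi=\int\chi_t\,\mu(dt)$ in $\mathcal C_T$, put $x_j=\mu([t_j,t_j+1))$. By (2.1) and (S.2),
$$\langle\chi_{t_j},\varphi\rangle\ge e^{-1/2}x_j,\qquad1=\|\varphi\|^2\le5e^{1/2}\|x\|^2. \tag{S.6}$$
Thus $N(\varphi)\ge c\min N_0$, which gives $E\ge c\mathcal E$.

Conversely, given scores $v_k$, put $a_{kj}=\langle v_k,\chi_{t_j}\rangle\ge0$. For a unit vector $x\ge0$, the function $g=\sum_jx_j\chi_{t_j}$ belongs to $\mathcal C_T$. It satisfies $1\le\|g\|^2\le5$ and $N_0(x)=N(g)$. Thus $\mathcal E\ge E/5$.

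(b) Partition the coordinates into $m'$ blocks of size at most $\lceil m/m'\rceil$, and let $Sx$ be the vector of block sums. For $x\ge0$,
$$\|x\|^2\le\|Sx\|^2\le\lceil m/m'\rceil\|x\|^2.$$
Apply an $m'$-dimensional system to $Sx$.

(c) The lower bound follows from (b). For the upper bound, let $P$ project onto a $K$-dimensional subspace of $\mathbb R^m$ containing all the $a_k$. By Lunin's theorem, there is a set $J$ of $K$ coordinates such that $\|Px\|\le C(K/m)^{1/2}\|x\|$ for all $x$ supported on $J$.

For such an $x\ge0$ we have $\langle a_k,x\rangle=\langle a_k,Px\rangle\le\langle a_k,|Px|\rangle$. Restricting the system to $J$ therefore multiplies $\max N_0$ by at most $C(K/m)^{1/2}$, and it does not decrease $\min N_0$. Hence $\mathcal E(K,K)\ge c(m/K)\mathcal E(K,m)$. ∎

By Lemma 1, it suffices to prove Theorems 2 and 3 in the orthant, for $K\ge m$ and $m$ larger than an absolute constant.

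### S7. Proof of Theorem 2

Let $m\le K\le e^m$. Put $y=(\log K)/m$ and $r=\{y/\log(e/y)\}^{1/2}$. We show that $\mathcal E_{\rm best}(K,m)\asymp r$.

*Upper bound.* We may take the $a_k$ to be unit vectors. Let $\xi$ have independent Bernoulli$(\delta)$ entries, with $\delta=r/4$. Since $\delta m\ge cm^{1/2}\ge8$, Chebyshev's inequality gives $\|\xi\|^2\ge\delta m/2$ with probability at least $1/2$.

We have $\log\{(1-\delta)/\delta\}\ge\frac12\log(e/y)$. By (S.1), with probability at least $3/4$,
$$\max_k\langle a_k,\xi\rangle\le\delta m^{1/2}+\left\{\frac{2\log(4K)}{\log(e/y)}\right\}^{1/2}\le Crm^{1/2}.$$
Some $\xi$ satisfies both inequalities. For it, $\max_k\langle a_k,\xi\rangle^2/\|\xi\|^2\le Cr$.

*Lower bound.* First let $K\ge15m$. Take the largest integer $l\le m$ with $1+(5em/l)^l\le K$. Then $l\ge1$ and $l\ge c\log K/\log(e/y)=cmr^2$.

For each set of $l$ coordinates, include a $1/2$-net of the nonnegative unit vectors supported on it. Each net needs at most $5^l$ points. Include also the vector $m^{-1/2}(1,\dots,1)$. This uses at most $K$ vectors.

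Let $x\ge0$ be a unit vector, and let $A$ be the sum of squares of its $l$ largest entries. Some net point has squared inner product at least $(7/8)^2A$ with $x$. If $A\le1/2$, the other entries are at most $(A/l)^{1/2}$ and have sum of squares at least $1/2$. In that case $\|x\|_1^2/m\ge l/(4Am)$. In either case, some vector on the list has squared inner product at least $c(l/m)^{1/2}\ge cr$.

For $m\le K<15m$, use Lemma 1(b) with $m'=\lfloor m/15\rfloor$ and $15m'$ vectors. The range $K>e^m$ follows by monotonicity. Finally, $\mathcal E_{\rm best}(K,K)\asymp K^{-1/2}$, so Lemma 1(c) gives the range $K\le m$. ∎

### S8. Proof of Theorem 3

We say that $x\ge0$ *receives the vote* of $a_k$ if $\langle a_k,x\rangle\ge1$. It *wins* if it receives at least $\alpha$ votes, that is, if $N_0(x)\ge1$.

**Lemma 2.** *If $m\le K\le m^{3/2}$, then $\mathcal E_{\rm vote}(K,m)\le CK^{2/5}m^{-3/5}$.*

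*Proof.* Take a system with positive efficiency, and scale it so that $\max N_0=1/4$. Put $R=1/\min N_0\ge4$, so that the efficiency is $16/R^2$. No vector of norm at most $3$ wins, and every nonnegative vector of norm at least $R$ wins. We may assume $R^2\le m/64$, since otherwise the claim is immediate.

*Step 1: broad voters.* Call a voter broad if $\|a_k\|_1\ge m^{1/2}$. The unit vector $z_1=m^{-1/2}(1,\dots,1)$ receives all broad votes. The number of broad voters is therefore $\alpha-\alpha_1$ for some $\alpha_1\ge1$.

Each of the $m$ coordinate vectors of length $R$ wins, so it receives at least $\alpha_1$ votes from the other voters. A voter that is not broad has at most $Rm^{1/2}$ entries of size $1/R$ or more. Counting these votes gives
$$\alpha_1\le KR/m^{1/2}. \tag{S.7}$$

*Step 2: sensitive voters.* Call a voter sensitive if it is not broad and $\|a_k\|^2\ge\alpha_1$. Given at most $\alpha_1$ sensitive voters, let $z_2$ be the coordinatewise maximum of their vectors $a_k/\|a_k\|^2$. It receives all their votes, and $\|z_2\|^2\le\sum_k\|a_k\|^{-2}\le1$.

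The vector $z_1+z_2$ does not win. Hence the number of sensitive voters is $\alpha_1-\alpha_2$ for some $\alpha_2\ge1$, and we may form $z_2$ from all of them.

Let $\mathcal K$ be the set of voters that are neither broad nor sensitive. It has two properties.

(i) Every $z\ge0$ with $\|z\|\le1$ receives fewer than $\alpha_2$ votes from $\mathcal K$. Otherwise $z+z_1+z_2$ would win.

(ii) Every $x\ge0$ with $\|x\|\ge R$ receives at least $\alpha_2$ votes from $\mathcal K$.

*Step 3: counting the remaining voters.* Put $\omega=4R^2/m^{1/2}$ and $\sigma_k=\omega^2\|a_k\|^2$. For $0<\sigma\le1$, let $A(\sigma)$ be the number of $k\in\mathcal K$ with $\sigma_k\ge\sigma$. We claim that
$$A(\sigma)\le\alpha_2(16R^4/\sigma)^3\le\alpha_2R^{18}\sigma^{-3}. \tag{S.8}$$

Each voter counted by $A(\sigma)$ satisfies
$$\|a_k\|_\infty\ge\|a_k\|^2/\|a_k\|_1\ge y:=\sigma m^{1/2}/(16R^4).$$
If $y<1$, then $A(\sigma)\le K\le m^{3/2}\le(16R^4/\sigma)^3$.

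If $y\ge1$, assign each of these voters to a coordinate at which its entry is largest. Let $z$ equal $1/y$ on the $\lfloor y^2\rfloor$ coordinates with the most assigned voters, and zero elsewhere. Then $\|z\|\le1$, and $z$ receives at least $A(\sigma)y^2/(2m)$ votes from $\mathcal K$. By (i), $A(\sigma)\le2\alpha_2(16R^4/\sigma)^2$. This proves (S.8).

*Step 4: a random signal.* Let $x=\omega\xi$, where $\xi$ has independent Bernoulli$(\delta)$ entries and $\delta=1/(8R^2)$. Since $\delta m\ge8$, with probability at least $1/2$ we have $\|x\|^2\ge\omega^2\delta m/2=R^2$. By (ii), the expected number of votes from $\mathcal K$ is at least $\alpha_2/2$.

For $k\in\mathcal K$ we have $E\langle a_k,x\rangle\le\omega\delta m^{1/2}=1/2$. Thus (S.1) gives
$$\mathrm{pr}(\langle a_k,x\rangle\ge1)\le R^{-1/(2\sigma_k)}.$$

Suppose that $\omega^2\alpha_1\le1/100$. Then $\sigma_k\le1/100$ for all $k\in\mathcal K$. Group the nonzero voters by the integer part $i$ of $1/\sigma_k$. By (S.8), the expected number of votes from $\mathcal K$ is at most
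$$\alpha_2\sum_{i\ge100}(i+1)^3R^{18-i/2}\le\alpha_2\sum_{i\ge100}(i+1)^32^{36-i}<\alpha_2/2.$$
This is a contradiction, so $\alpha_1\ge m/(1600R^4)$. Together with (S.7), this gives $R^5\ge m^{3/2}/(1600K)$, as required. ∎

**Lemma 3.** *Let $m^{3/5}\le\alpha\le m$. With probability tending to one as $m\to\infty$, uniformly in $\alpha$, the three committees of Section 3 form an orthant system with efficiency at least $c(\alpha/m)^{1/2}$.*

*Proof.* Here $R=(m/\alpha)^{1/4}\in[1,m^{1/10}]$, and $6m\le L\le m^2$ for large $m$. We show that every $x\ge0$ with $\|x\|^2\ge10R^2$ wins, and that every winning vector has norm at least $1/168$. The efficiency is then at least $c/R^2$.

*Step 1: tickets reach many voters.* Let $n_1,\dots,n_m$ be nonnegative integers with sum $\alpha$. Consider the $3\alpha$ tickets $(j,i)$ with $i\le3n_j$. They reach fewer than $\alpha$ voters with probability at most
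$$\binom L\alpha(\alpha/L)^{3\alpha}\le e^\alpha(\alpha/L)^{2\alpha}.$$
There are at most $(2em/\alpha)^\alpha$ choices of $(n_j)$. The union bound is
$$(2e^2m\alpha/L^2)^\alpha\le2^{-\alpha}.$$
We may therefore assume that every such collection of tickets reaches at least $\alpha$ voters.

*Step 2: large vectors win.* Let $x\ge0$ satisfy $\|x\|^2\ge10R^2$, and suppose that neither of the first two committees gives it $\alpha$ votes.

The first committee then shows that $\|x\|_1<m^{1/2}$. Hence the entries below $\alpha^{-1/2}$ contribute at most $(m/\alpha)^{1/2}=R^2$ to $\|x\|^2$. The second committee shows that there are fewer than $\alpha$ other entries. Among these, the entries with $x_j^2<3R^2/\alpha$ contribute at most $3R^2$.

The entries with $x_j^2\ge3R^2/\alpha$ therefore contribute at least $6R^2$. Since $\lfloor s\rfloor\ge s/2$ for $s\ge1$,
$$\sum_j\lfloor\alpha x_j^2/(3R^2)\rfloor\ge\alpha.$$
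Choose integers $0\le n_j\le\alpha x_j^2/(3R^2)$ with sum $\alpha$. Each ticket $(j,i)$ with $i\le3n_j$ adds at least one to its voter's inner product with $x$. By Step 1, $x$ wins.

*Step 3: a bound for all coalitions.* Put $w=\lceil\alpha/3\rceil$. For a set $W$ of $w$ voters in the third committee, define
$$S_j(W)=\sum_{i\le3\alpha}i^{-1/2}I\{\text{ticket }(j,i)\text{ is assigned to }W\}.$$
We claim that, with probability tending to one,
$$\max_W\|S(W)\|\le56\,m^{1/2}/R. \tag{S.9}$$

Fix $W$. The indicators are independent, with success probability
$$\pi=w/L\le(\alpha m)^{-1/4}/12\le m^{-2/5}.$$
Consequently $ES_j\le2\pi(3\alpha)^{1/2}\le1/(2R)$ and $\mathrm{var}(S_j)\le\pi\{1+\log(3\alpha)\}$.

We use Chernoff's bound in the following form. A sum of independent variables in $[0,b]$, with mean at most $s_0$, is at least $s\ge s_0$ with probability at most $(es_0/s)^{s/b}$.

For $y\ge10$, split $S_j$ at the index $\lfloor y^2m^{1/5}\rfloor$. Any $l$ of the weights $i^{-1/2}$ sum to at most $2l^{1/2}$. Thus the first part can reach $y/2$ only if it contains at least $y^2/16$ successes. This has probability at most $(16em^{-1/5})^{y^2/16}$.

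The second part has mean at most $1/2$ and weights at most $1/(ym^{1/10})$. It reaches $y/2$ with probability at most $\exp(-y^2m^{1/10}/2)$. Hence, for large $m$,
$$\mathrm{pr}(S_j\ge y)\le2m^{-y^2/100}\qquad(y\ge10).$$

Put $\lambda=(\log m)/1000$ and $B_j=(S_j-ES_j)_+$. Splitting the following integral at $10$ gives, for large $m$,
$$\begin{aligned}
Ee^{\lambda B_j^2}-1&=\int_0^\infty2\lambda ye^{\lambda y^2}\,\mathrm{pr}(B_j>y)\,dy\\
&\le\lambda m^{1/10}\,\mathrm{var}(S_j)+\int_{10}^\infty4\lambda ye^{-9\lambda y^2}dy\ \le\ m^{-1/5}.
\end{aligned}$$
The $B_j$ are independent, so
$$\mathrm{pr}\Big(\sum_jB_j^2\ge3000\,m/R^2\Big)\le\exp\{m^{4/5}-3(m/R^2)\log m\}.$$
There are at most $m^{2w}$ sets $W$, and $m/R^2\ge\max(w,m^{4/5})$. The union bound therefore tends to zero. Adding the contribution $m^{1/2}/(2R)$ of the means proves (S.9).

*Step 4: small vectors lose.* If $z\ge0$ wins, some committee gives it at least $w$ votes. If this is the first committee, then $\|z\|\ge1$. If it is the second, then $\|z\|^2\ge w/\alpha\ge1/3$. If it is the third, summing over $w$ of its supporters and using (S.9) gives
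$$\alpha/3\le(\alpha^{1/2}/R)\langle S(W),z\rangle\le56\,\alpha\|z\|.$$
In all three cases $\|z\|\ge1/168$. ∎

To finish the proof of Theorem 3, let $20m\le K\le m^{3/2}$ and take $\alpha=\lfloor(K/9)^{4/5}m^{-1/5}\rfloor$. Then $m^{3/5}\le\alpha\le m$, and the construction has at most $K$ voters. Lemma 3 gives
$$\mathcal E_{\rm vote}(K,m)\ge cK^{2/5}m^{-3/5},$$
which matches Lemma 2.

For $m\le K<20m$, use Lemma 1(b) with $m'=\lfloor m/20\rfloor$ and $20m'$ voters. The range $K>m^{3/2}$ follows by monotonicity. Finally, $\mathcal E_{\rm vote}(K,K)\asymp K^{-1/5}$, so Lemma 1(c) gives the order $K^{4/5}/m$ for $K\le m$. Lemma 1(a) completes the proof. ∎

### S9. Proof of Proposition 3

Summing (S.5) over an orthonormal basis of the span of the scores gives $\int\|P\chi_t\|^2dt\le4K$. Hence $E_{\rm comb}\le4K/T$.

For the matching bound, let $K\le m$ and divide the grid into $K$ blocks of size at most $\lceil m/K\rceil$. Let $v_k$ be the sum of the $\chi_{t_j}$ in block $k$. Given a unit vector $\varphi\in\mathcal C_T$, take $x$ as in (S.6). Let $y$ be its vector of block sums, and put $g=\sum_ky_kv_k$. Then
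$$\langle g,\varphi\rangle\ge e^{-1/2}\|y\|^2,\qquad\|g\|^2\le5\lceil m/K\rceil\|y\|^2,\qquad\|y\|\ge\|x\|\ge c.$$
Thus $\|P\varphi\|^2\ge cK/m$. Larger $K$ follows by monotonicity.

For the left-hand inequality, take $2K$ points spaced $T/(2K)$ apart in $[-T/2,T/2]$. The squared distances of the corresponding $\chi_t$ from any $K$-dimensional subspace sum to at least the sum of the $K$ smallest eigenvalues of their Gram matrix. By (S.2), one of these squared distances is at least $\frac12\tanh\{T/(8K)\}$.

For the right-hand inequality, use check functions on a grid of spacing $d=T/(K-1)$. The kernel (2.1) is the covariance of an Ornstein–Uhlenbeck process. By its Markov property, the residuals $\chi_s-P\chi_s$ and $\chi_t-P\chi_t$ are orthogonal when $s$ and $t$ lie in different cells. For $s\le t$ in one cell, measured from its left endpoint, their inner product is
$$e^{-(t-s)/2}\,\frac{(1-e^{-s})(1-e^{-(d-t)})}{1-e^{-d}}\le e^{-(t-s)/2}\tanh(d/4).$$
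Integrating twice against the representing measure of a unit vector $\varphi\in\mathcal C_T$ gives $\|\varphi-P\varphi\|^2\le\tanh(d/4)$. ∎

## References

Andoni, A., R. Krauthgamer, and K. Onak (2011). Streaming algorithms via precision sampling. *IEEE Symposium on Foundations of Computer Science*.

Belloni, A. and V. Chernozhukov (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics 39*, 82–130.

Berend, D. and A. Kontorovich (2013). On the concentration of the missing mass. *Electronic Communications in Probability 18*.

Birnbaum, A. and E. Laska (1967). Efficiency robust two-sample rank tests. *Journal of the American Statistical Association 62*, 1241–1251.

Bradic, J., J. Fan, and W. Wang (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *Journal of the Royal Statistical Society, Series B 73*, 325–349.

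Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability 45*, 2309–2352.

Compton, S. and T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Dai, G., U. U. Müller, and R. J. Carroll. Penalized regression with multiple loss functions and variable selection by voting. *Statistica Sinica*, doi:10.5705/ss.202022.0391.

Feng, O. Y., Y.-C. Kao, M. Xu, and R. J. Samworth (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

Gastwirth, J. L. (1966). On robust procedures. *Journal of the American Statistical Association 61*, 929–948.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Annals of Mathematical Statistics 43*, 1449–1458.

Kao, Y.-C., M. Xu, and C.-H. Zhang (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Conference on Learning Theory*.

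Kearns, M. and L. Saul (1998). Large deviation methods for approximate probabilistic inference. *Conference on Uncertainty in Artificial Intelligence*.

Lehmann, E. L. and J. P. Romano (2005). *Testing Statistical Hypotheses* (3rd ed.). Springer.

Lunin, A. A. (1989). Operator norms of submatrices. *Mathematical Notes 45*, 248–252.

Wang, Q. and C. Gao (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Zhao, Z. and Z. Xiao (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory 30*, 1272–1314.

Zou, H. and M. Yuan (2008). Composite quantile regression and the oracle model selection theory. *Annals of Statistics 36*, 1108–1126.

Zucker, D. M. and E. Lakatos (1990). Weighted log rank type statistics for comparing survival curves when there is a time lag in the effectiveness of treatment. *Biometrika 77*, 853–864.
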